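\documentclass{llncs}
\usepackage{amsmath,amssymb}
\def\code#1{\texttt{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fe}{F_{\varepsilon_0}}
\newcommand{\Fuse}{\mathrm{Fuse}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\ce}[1]{\lceil #1\rceil}

\begin{document}

\title{Logical conditional preferences over real features: a dichotomy for linear trade-offs, and a lower bound beyond Peano arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Logical conditional preference (LCP) theories state preferences as constraint Datalog programs over pairs of outcomes. Their complexity has been studied for finite feature domains, which leaves open what arithmetic they can use when features are real numbers.

This paper settles the question for every language of \emph{trade-off constraints}: rational linear inequalities on differences of values, with order comparisons and rational constants always available. If the signs of the coefficients fit one of four patterns, dominance and consistency are decidable, even for recursive theories. Otherwise both are undecidable, even for flat theories. In the decidable cases, once finitely many constraints and constants are fixed, the problems are in PSPACE for flat theories and in EXPTIME for recursive ones. When constants are part of the input, a single inequality makes the recursive problems so hard that Peano arithmetic cannot prove the termination of any algorithm that solves them.
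\end{abstract}

\section{Introduction}

Languages for conditional preferences usually assume that each feature takes finitely many values. This is so for CP-nets \cite{BBD04}, and for the complexity analysis of the \emph{LCP theories} of Cornelio, Loreggia and Saraswat \cite{CLS15}. The LCP syntax, however, is that of constraint Datalog, and it applies just as well to prices, delays and incomes. Suppose an outcome lists the incomes of Alice and Bob. The statement ``a move to equal incomes is an improvement if both gain, and together they gain at least one unit'' becomes:
{\footnotesize
\begin{verbatim}
  d(o(Z,Z),o(X,Y)) :- X<Z, Y<Z, (Z-X)+(Z-Y) >= 1.
\end{verbatim}}
\noindent The statement ``it is an improvement if Alice, who is poorer, gains at least what Bob loses'' becomes:
{\footnotesize
\begin{verbatim}
  d(o(Z,Z),o(X,Y)) :- X<Z, Z<Y, Z-X >= Y-Z.
\end{verbatim}}
\noindent Unrestricted linear arithmetic makes Datalog undecidable. The designer of an LCP system therefore needs to know which constraints can be offered to the user.

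This paper gives the full answer for \emph{trade-off constraints}, the linear inequalities that depend only on differences of values. List the variables of each inequality in increasing order of value, and read off the signs of their coefficients. Call a language \emph{oriented} if these sign words, taken together, contain at most one of ${-}{+}$ and ${+}{-}$ as a subsequence, and at most one of ${+}{+}$ and ${-}{-}$. For real-valued features, with order comparisons and rational constants available, we prove the following.

\begin{itemize}
\item For a language of trade-off constraints, dominance and consistency are decidable exactly when the language is oriented. Decidability holds for recursive theories and undecidability for flat ones (Theorem~\ref{th:main}).
\item The reason for decidability is that an oriented theory is qualitative. Given the theory and a query, there are finitely many \emph{landmark} values such that all arithmetic can be replaced by comparisons among variables and landmarks (Theorem~\ref{th:land}). This holds for all oriented linear constraints, whether or not they are trade-offs. They form four classes, and adding any further linear constraint to one of these destroys decidability (Theorem~\ref{th:max}).
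\item Consider recursive theories that use only the constraint of the first rule above, with constants part of the input. Dominance is decidable, but is hard for time $\Fe$ in the fast-growing hierarchy. No algorithm for it is provably total in Peano arithmetic (Theorem~\ref{th:hard}).
\end{itemize}
The constraint of the second rule is on the undecidable side.

\paragraph{Rest of the paper.} Section~\ref{sec:bg} recalls LCP theories, earlier decidable classes, and the facts we need about fusible numbers. Section~\ref{sec:num} defines oriented languages and constructs landmarks. Section~\ref{sec:alg} proves the dichotomy and the lower bound. Section~\ref{sec:end} lists what remains open.

\section{Background}\label{sec:bg}

\subsection{LCP theories and constraint Datalog}

An \emph{outcome} is a term \code{o(X1,...,XN)} with real arguments. An LCP theory \cite{CLS15} is a finite set of definite clauses for the predicates \code{d}, \code{outcome} and possibly auxiliary predicates. A clause body consists of a constraint and some predicate atoms, and may have local variables. The following clauses are always present:
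{\footnotesize
\begin{verbatim}
  dom(X,Y) :- d(X,Y), outcome(X), outcome(Y).
  dom(X,Y) :- d(X,Z), dom(Z,Y).
\end{verbatim}}
\noindent A theory is \emph{flat} if all other bodies contain only constraints. General theories are called \emph{recursive}. In our lower bounds over $\R$, \code{outcome} holds of every tuple.

For rational outcomes \code{s} and \code{t}, \emph{dominance} asks whether \code{dom(s,t)} is derivable. \emph{Consistency} asks whether no instance of \code{dom(X,X)} is derivable, and \emph{optimality} of \code{s} asks the same of \code{dom(X,s)}. Each is thus a question about the derivability of one \emph{goal}.

We use one standard fact about plain Datalog. The \emph{chain} $S_j$ is the set $\{0,\ldots,j\}$ with the relations \code{first}, \code{next} and \code{last}.

\begin{proposition}[see \cite{Pap85,DEGV01}]\label{pr:sim}
Fix a deterministic Turing machine $T$. From a word $w$ and unary numbers $m,k$ one can construct in polynomial time a negation-free Datalog program that defines, on every $S_j$ with $j\ge1$, the $m$-tuples $\bar\imath$ such that $T$ accepts $(w,j,\bar\imath)$ within $(j+1)^k$ steps.
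\end{proposition}
This is the usual simulation in which tuples, ordered lexicographically, index time steps and tape cells.

\subsection{Decidable classes of constraints}

Datalog with order comparisons alone is decidable \cite{KKR95,GS09}. Revesz extended decidability to integer \emph{gap-order} constraints $y-x>c$ with $c\ge0$ \cite{Rev93}. Reachability for such constraints is PSPACE-complete \cite{BP14}. Allowing $c$ of either sign gives undecidability \cite{Rev99}.

The closest work is \cite{Rev98}. It obtains closed-form evaluation for linear inequalities with only positive coefficients, for those with only negative coefficients, and for half-addition constraints, each with suitable bounds on single variables. These are sufficient conditions, not a classification. Over the reals, gap-order constraints together with either of the first two families form an oriented language, whereas half-addition constraints do not. None of these families contains the first constraint of the introduction. Limit Datalog \cite{KKC22} follows another route, restricting the meaning of predicates.

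We borrow the word ``landmark'' from qualitative simulation \cite{Kui86}. Finite sets of test points are used in \cite{BDF21} for clauses that compare variables with ground terms.

\subsection{Fusible numbers}\label{sec:fus}

Write $x\sim y=(x+y+1)/2$. Erickson's \emph{fusible numbers} are generated from $0$ by applying $\sim$ whenever the result exceeds both arguments \cite{ENX22}. They are well-ordered, and Friedman observed that this is a general phenomenon.

\begin{proposition}[{\cite[Prop.~2.1]{BNP24}}]\label{pr:wo}
Let $G$ be a finite set of real functions, each nondecreasing in every argument, and let $P\subseteq\R$ be well-ordered. Let $W_0$ be the least superset of $P$ that contains $f(\bar w)$ whenever $f\in G$, the entries of $\bar w$ lie in $W_0$, and $f(\bar w)>\max\bar w$. Then $W_0$ is well-ordered.
\end{proposition}

We also use Erickson's recursion
\[
M(x)=-x \ \text{ if } x<0,\qquad M(x)=\tfrac12 M\bigl(x-M(x-1)\bigr)\ \text{ otherwise.}
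\]
Let $F_\alpha$, for $\alpha\le\varepsilon_0$, be the fast-growing hierarchy. The following are known.
\begin{description}
\item[(M1)] The recursion terminates with a positive value on every real \cite[Thm.~1.3]{ENX22}.
\item[(M2)] $M(x)\le M(x-1)$ for $x\ge0$ \cite[Lemma~6.2]{BNP24}.
\item[(M3)] There is a constant $c$ with $1/M(n)\ge\Fe(n-c)$ for all large integers $n$. This is the bound on gaps between ``tame'' fusible numbers, the numbers $x+M(x)$, through which Theorem~1.2 of \cite{ENX22} is proved in Section~4 of that paper.
\end{description}

\section{Preference theories over real features}\label{sec:num}

An \emph{order atom} is $u<v$ or $u=v$, where $u,v$ are variables or constants.

\begin{definition}
A \emph{linear constraint} is a relation on $\R$ of the form
\[
x_1<\cdots<x_k\ \wedge\ a_1x_1+\cdots+a_kx_k\rhd c,
\]
where $k\ge2$, ${\rhd}$ is $>$ or $\ge$, the $a_i$ are nonzero rationals and $c$ is rational. We require a \emph{tight point}: some $p_1<\cdots<p_k$ with $\sum a_ip_i=c$. The \emph{sign word} lists the signs of $a_1,\ldots,a_k$. The constraint is a \emph{trade-off constraint} if $\sum a_i=0$.

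A \emph{language} $\Gamma$ is a set of linear constraints. In an \emph{LCP$(\Gamma)$ theory}, the constraint of each clause is built by conjunction and disjunction from order atoms and $\Gamma$-atoms, whose arguments are variables or rational constants.
\end{definition}

Ranking the variables loses no generality. An inequality guarded by only some comparisons among its variables, or by none, splits into one piece for each permitted weak ordering. In each piece we merge equal variables and drop zero coefficients. A piece with fewer than two variables, or without a tight point, is expressible by order atoms. The other pieces are linear constraints, and each is definable from the original inequality. Note also that a solvable rational linear system has a rational solution, so our queries have the same answers over $\mathbb Q$ as over $\R$.

\begin{definition}
A pair of signs \emph{occurs} in $\Gamma$ if it is a subsequence, not necessarily contiguous, of one of its sign words. The language is \emph{oriented} if at most one of ${-}{+}$, ${+}{-}$ occurs and at most one of ${+}{+}$, ${-}{-}$ occurs.
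\end{definition}

\begin{example}[Incomes]\label{ex:inc}
The first rule of the introduction uses
\[
\Fuse(x,y,z)\iff x<z\ \wedge\ y<z\ \wedge\ z\ge x\sim y .
\]
Its pieces have sign words ${-}{-}{+}$ and, when $x=y$, ${-}{+}$. They form an oriented language $\Gamma_\sim$. The second rule has sign word ${-}{+}{-}$, which is not oriented.
\end{example}

\begin{example}[Thresholds]
``The prices differ by more than one unit'' has sign word ${-}{+}$, and ``the prices differ by at most one unit'' has sign word ${+}{-}$. Either is oriented alone, but the two together are not.
\end{example}

The \emph{mirror} of a language is obtained by replacing each value $x$ by $-x$. This reverses every sign word and flips its signs. Reading off the four ways to forbid two pairs gives a normal form.

\begin{proposition}[Normal form]
Let $\mathcal A$ consist of all linear constraints with sign word ${-}\cdots{-}{+}$ or ${-}\cdots{-}$, and $\mathcal B$ of all those with sign word ${+}\cdots{+}{-}$ or ${+}\cdots{+}$. A language is oriented iff it is contained in $\mathcal A$, in $\mathcal B$, or in the mirror of one of them.
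\end{proposition}
\begin{proof}
Forbidding ${+}{-}$ and ${+}{+}$ says that nothing follows a $+$, which defines $\mathcal A$. Forbidding ${-}{+}$ and ${-}{-}$ says that nothing follows a $-$, which defines $\mathcal B$. The other two choices say that nothing precedes a $-$, or that nothing precedes a $+$. These define the mirrors. \qed
\end{proof}

\subsection{Landmarks}

Let $L\subseteq\R$ be finite. Two tuples have the same \emph{$L$-type} if they satisfy the same order atoms with constants from $L$. For a relation $R$, let $R^L$ be the set of tuples that have the $L$-type of some tuple in $R$. Then $R\subseteq R^L$, and $R^L$ is definable by order atoms.

\begin{definition}
The set $L$ is \emph{exact} for $\Gamma$ if every finite $V$ with $L\subseteq V\subseteq\R$ has a strictly increasing map $h:V\to\R$ that fixes each point of $L$ and, for every $R\in\Gamma$, sends every tuple of $R^L$ with entries in $V$ into $R$.
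\end{definition}

\begin{theorem}[Landmarks]\label{th:land}
For every finite oriented language $\Gamma$ and every finite $C\subseteq\R$, some finite $L\supseteq C$ is exact for $\Gamma$.
\end{theorem}

The constraints generate infinitely many bounds from $C$, even inside a bounded interval. The next lemma selects finitely many of them to which the others can be rounded. An \emph{increasing form} is a function $b+\sum_{i=1}^k\lambda_ix_i$ with $k\ge1$ and all $\lambda_i>0$. In this section $\fl{x}$ is the largest element of $L$ that is at most $x$, and $\ce{x}$ is the least element of $L\cup\{\infty\}$ that is at least $x$. Both apply to tuples entrywise.

\begin{lemma}\label{le:round}
Let $G$ be a finite set of increasing forms and $C$ a finite set containing $0$. There are a well-ordered unbounded $W\subseteq\R$ and a finite $L$ with $C\subseteq L\subseteq W$ and $\min L=\min W$, such that for all $f\in G$ and $\bar w\in W^k$:
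\begin{description}
\item[(W)] if $f(\bar w)>\max\bar w$, then $f(\bar w)\in W$.
\end{description}
Moreover, if $\ell\in L$ satisfies $\ell=0$ or $\ell\ge\max\bar w$, then:
\begin{description}
\item[(a)] $f(\fl{\bar w})<\ell$ implies $f(\bar w)<\ell$;
\item[(b)] $f(\bar w)\le\ell$ implies that $\ce{\bar w}$ has finite entries and $f(\ce{\bar w})\le\ell$.
\end{description}
\end{lemma}
\begin{proof}
Apply Proposition~\ref{pr:wo} to $P=C\cup\mathbb N$, and let $W$ be the topological closure of $W_0$. A strictly decreasing sequence in $W$ could be approximated by one in $W_0$, so $W$ is well-ordered. Property (W) passes to the closure by continuity, and $\min W=\min C$.

Order $W^k$ entrywise. As a finite product of well-orders, it is well-founded and has no infinite antichain. Fix $f\in G$ and $\ell\in W$, let $X=(W\cap(-\infty,\ell])^k$, and consider
\[
X^+=\{\bar w\in X: f(\bar w)\ge\ell\},\qquad X^-=\{\bar w\in X: f(\bar w)\le\ell\}.
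\]
Every element of $X^+$ lies above a minimal one. The set $X^-$ is closed, and it is bounded because $W$ is bounded below and all $\lambda_i>0$. Hence every element of $X^-$ lies below a maximal one, found by maximizing the sum of the entries among the elements above it. Let $E(\ell)$ collect the entries of all these minimal and maximal elements, over all $f\in G$. It is a finite subset of $W\cap(-\infty,\ell]$. Define the finite set $E_*$ in the same way, with $\ell=0$ and $X=W^k$.

Let $L$ be the least set that contains $C\cup E_*$ and contains $E(\ell)$ whenever it contains $\ell$. Each element introduces finitely many new ones, all smaller. Since $W$ is well-ordered, $L$ is finite by K\"onig's lemma.

If $f(\bar w)\ge\ell$, then $\bar w$ lies above some $\bar m\in L^k$ with $f(\bar m)\ge\ell$, and so does $\fl{\bar w}$. This proves (a). If $f(\bar w)\le\ell$, then $\bar w$ lies below some $\bar m\in L^k$ with $f(\bar m)\le\ell$, and so does $\ce{\bar w}$. This proves (b). \qed
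\end{proof}

\begin{proof}[of Theorem~\ref{th:land}]
By mirror symmetry we may assume $\Gamma\subseteq\mathcal A$ or $\Gamma\subseteq\mathcal B$. We may also assume $0\in C$. A tuple with all entries in $L$ is alone in its type, so it lies in $R$ if it lies in $R^L$. We therefore consider only tuples with an entry outside $L$.

\smallskip\noindent\emph{Case $\Gamma\subseteq\mathcal A$.}
Besides its ranking, a constraint says either $f(\bar x)\lhd z$, where $z$ is its last argument (first kind), or $f(\bar x)\lhd0$ (second kind). Here $f$ is an increasing form and $\lhd$ is $<$ or $\le$. Apply Lemma~\ref{le:round} to these forms, and let $V\supseteq L$ be finite. Assume for now that $\min V=\min L$.

For $\epsilon\ge0$ define $h_\epsilon$ on $V$ from left to right. Put $h_\epsilon(v)=v$ for $v\in L$. For $v\notin L$, with predecessor $v'$ in $V$, let $h_\epsilon(v)$ be $\epsilon$ plus the maximum of
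\begin{itemize}
\item $h_\epsilon(v')$, and
\item all $f(h_\epsilon(\bar x))$, where $R\in\Gamma$ is of the first kind with form $f$, and $(\bar x,v)\in R^L$ has entries in $V$.
\end{itemize}
Each $h_\epsilon(v)$ is continuous in $\epsilon$.

We show by induction that $h_0$ is nondecreasing, $h_0(v)\in W$ and $\fl{h_0(v)}=\fl v$. The step is immediate for $v\in L$, so let $v\notin L$. Either $h_0(v)=h_0(v')$, or $h_0(v)$ is a value of some $f$ exceeding all its arguments. In both cases it lies in $W$, and $h_0(v)\ge h_0(v')\ge\fl{v'}=\fl v$. It remains to show $h_0(v)<\ell$ when $\ell=\ce v$ is finite. All earlier values of $h_0$ are below $\ell$. For $(\bar x,v)\in R^L$ choose $(\bar y,z)\in R$ of the same type. Then
\[
f(\fl{h_0(\bar x)})=f(\fl{\bar y})\le f(\bar y)\le z<\ell,
\]
and (a) gives $f(h_0(\bar x))<\ell$. This completes the induction.

For small $\epsilon>0$, the map $h_\epsilon$ is therefore strictly increasing. By construction it satisfies each constraint of the first kind whose last entry is outside $L$. Every other requirement has the form $f(h_\epsilon(\bar x))\lhd\ell$, where $\ell\in L$ is the last entry or $\ell=0$, and some $x_i\notin L$. A tuple of $R$ of the same type supplies $\bar y$ with $f(\fl{\bar x})<f(\bar y)\le\ell$. The first inequality is strict because $y_i>\fl{x_i}$. By (a), $f(h_0(\bar x))<\ell$, and this persists for small $\epsilon$. Take $h=h_\epsilon$.

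Finally, treat any elements of $V$ below $\min L$ from right to left. The first coefficient of every constraint in $\mathcal A$ is negative. So a sufficiently negative $h(v)$ satisfies all tuples whose first entry is $v$.

\smallskip\noindent\emph{Case $\Gamma\subseteq\mathcal B$.}
Divide the arguments of a constraint into $m$ consecutive blocks, and let $b_j$ be the sum of the coefficients in block $j$. Call the strict inequality $\sum_jb_jt_j>c$ a \emph{contraction}. All $b_j$ with $j<m$ are positive. Hence a contraction has no variables or can be written as one of
\[
t_1<e,\qquad 0<f(\bar t\,),\qquad t_m<f(t_1,\ldots,t_{m-1}),
\]
where $e$ is a constant and $f$ is an increasing form. In the second shape, $\bar t$ omits $t_m$ if $b_m=0$. Add all the constants $e$ to $C$, and apply Lemma~\ref{le:round} to all the forms $f$.

The points of $L$ and the open intervals of $\R\setminus L$ are the \emph{cells}. For a cell $I=\{\ell\}$ put $u_I=t_I=\ell$. For an open cell $I$ put
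\[
u_I=\min\{w\in W: w>\inf I\},\qquad t_I=u_I-\epsilon^{r(I)},
\]
where $r$ numbers the open cells $1,2,\ldots$ from right to left. For every cell, $\ce{u_I}=\sup I$, and $t_I\in I$ when $\epsilon>0$ is small.

Take a tuple of $R^L$ with an entry outside $L$, and let $I_1<\cdots<I_m$ be the cells it meets. Grouping its entries by cell determines a contraction. This contraction has a solution $\bar s\in I_1\times\cdots\times I_m$. To see this, take a tuple of $R$ of the same type and raise every entry to the largest one in its block. Only entries with positive coefficients move, so the inequality becomes strict if any entry moves. If none moves, all blocks are singletons, and we slightly perturb an entry outside $L$.

We claim that $(t_{I_1},\ldots,t_{I_m})$ also solves the contraction, for all small $\epsilon$. Below, $\bar u$ lists the $u_{I_j}$, and $\bar s$ the $s_j$, that are arguments of $f$.
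\begin{itemize}
\item If the contraction has no variables or is $t_1<e$, its truth depends only on the cell.
\item Suppose it is $0<f(\bar t\,)$. If $f(\bar u)\le0$, then (b) gives $f(\bar s)\le f(\ce{\bar u})\le0$, a contradiction. So $f(\bar u)>0$, and the claim follows by continuity.
\item Suppose it is $t_m<f(t_1,\ldots,t_{m-1})$. Let $\ell=\inf I_m\in L$, so that $\max\bar u\le\ell$. Since $f(\bar s)>s_m\ge\ell$, (b) gives $f(\bar u)>\ell$ in the same way. This suffices if $I_m$ is a point. Otherwise $f(\bar u)\in W$ by (W), so $f(\bar u)\ge u_{I_m}$. With $r=r(I_m)$ we get
\[
f(t_{I_1},\ldots,t_{I_{m-1}})\ge u_{I_m}-O(\epsilon^{r+1})>u_{I_m}-\epsilon^r=t_{I_m}.
\]
\end{itemize}
There are finitely many contractions and cells, so one $\epsilon$ serves for all. Let $h$ fix $L$ and map the elements of $V$ in each open cell $I$ increasingly into a small neighbourhood of $t_I$. The contractions are strict, so $h$ is as required when the neighbourhoods are small enough. \qed
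\end{proof}

\section{Algorithmic properties}\label{sec:alg}

\begin{theorem}[Dichotomy]\label{th:main}
Let $\Gamma$ be any language of trade-off constraints. If $\Gamma$ is oriented, dominance and consistency are decidable for recursive LCP$(\Gamma)$ theories. Otherwise both are undecidable for flat LCP$(\Gamma)$ theories.
\end{theorem}

Sections~\ref{sec:dec} and~\ref{sec:und} prove the two halves. Table~\ref{tab} collects the results.

\begin{table}
\centering
\begin{scriptsize}
\begin{tabular}{l@{\quad}c@{\quad}c}
& \textbf{Flat} & \textbf{Recursive}\\
\hline
Oriented, fixed finite $\Gamma$ and $C$, $|C|\ge2$ & PSPACE-complete & EXPTIME-complete\\
Oriented, constants in the input & decidable & decidable\\
$\Gamma_\sim$, constants in the input & decidable & decidable, hard for time $\Fe$\\
Trade-off constraints, not oriented & undecidable & undecidable\\
\hline
\end{tabular}
\end{scriptsize}
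\smallskip
\caption{Dominance and consistency over real features. Here $C$ is the set of constants allowed in the theory and the query.}\label{tab}
\end{table}

\subsection{Dominance, consistency and optimality for oriented languages}\label{sec:dec}

\begin{theorem}\label{th:dec}
A single algorithm decides dominance, consistency and optimality for all recursive LCP theories whose linear constraints form an oriented language.

Fix a finite oriented $\Gamma$, and restrict the constants of the theory and query to a fixed finite set $C$. Then the three problems are in EXPTIME, and in PSPACE for flat theories. If $|C|\ge2$, dominance and consistency are complete for these classes.
\end{theorem}
\begin{proof}
Let $P$ be the theory together with its goal, and let $\Gamma$ and $C$ be finite sets containing its constraints and constants. For finite $L\supseteq C$, obtain $P^L$ by replacing each $R\in\Gamma$ by $R^L$. If $P$ derives the goal, so does $P^L$. If $L$ is exact, the converse holds. Indeed, let $V$ consist of $L$ and the numbers in a ground derivation from $P^L$. Applying $h$ gives a derivation from $P$.

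Every relation derived by $P^L$ is invariant under the increasing bijections of $\R$ that fix $L$, and hence is a union of $L$-types. So $P^L$ can be evaluated on types, as in \cite{KKR95}. To apply a clause, choose a type for all its variables, check the body, and record the type of the head. For fixed $\Gamma$ and $C$, fix an exact $L$ by Theorem~\ref{th:land}. Types have polynomial size, so bottom-up evaluation takes exponential time. For a flat theory, a derivation can be guessed while storing the type of one \code{dom} fact at a time, which gives PSPACE.

Two constants suffice to encode binary GCP-nets in conjunctive form as flat theories, and Datalog over two elements as recursive theories. The lower bounds thus follow from \cite{GLTW08,DEGV01}, as in \cite{CLS15}.

For the general algorithm, run two searches in parallel. The first enumerates the finite unfoldings of the goal, and reports it derivable if the constraint of some unfolding is satisfiable. The second enumerates finite sets $L\supseteq C$ of rationals, computes and evaluates $P^L$, and reports the goal underivable if $P^L$ does not derive it. Both reports are correct, and the first search stops if the goal is derivable.

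If it is not derivable, then $P^L$ fails to derive it for an exact set $L=\{\ell_1<\cdots<\ell_m\}$ of reals. The evaluation of $P^L$ depends only on the positions of the members of $C$ in this list and on which types meet each $R$. These data are expressed by a first-order formula about $\ell_1,\ldots,\ell_m$ over $(\R,+,<)$ with rational parameters. By quantifier elimination the formula also has a rational solution. So the second search stops. \qed
\end{proof}

\subsection{Undecidability for the remaining languages}\label{sec:und}

Call a relation \emph{definable} if it is given by an existentially quantified conjunction of order atoms and $\Gamma$-atoms. We simulate counters using inequalities alone, in the spirit of \cite{HR00}.

\begin{definition}
A \emph{ruler} consists of definable binary relations $U,D,K$ and rationals $x_0,y_0$ with the following properties. A \emph{$U$-chain} is a sequence $x_0,x_1,\ldots$ with $U(x_i,x_{i+1})$ throughout, and a \emph{$D$-chain} $y_0,y_1,\ldots$ is defined likewise.
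\begin{description}
\item[(R1)] For all finite chains, $K(x_n,y_m)$ implies $n\le m$.
\item[(R2)] There are infinite chains with $K(x_n,y_n)$ for all $n$.
\end{description}
\end{definition}

\begin{lemma}\label{le:ruler}
If $\Gamma$ has a ruler, dominance and consistency are undecidable for flat LCP$(\Gamma)$ theories.
\end{lemma}
\begin{proof}
Consider nondeterministic machines whose registers hold natural numbers and can be reset, incremented, copied, and required to be equal. They simulate counter machines. A zero test is a comparison with a register kept at zero. To decrement a nonzero register, count up to a guessed number and check that its successor equals the register. Their halting problem is therefore undecidable \cite{Min67}.

An outcome holds a control state and a pair $(x,y)$ for each register. Each instruction becomes a flat clause for \code{d}, leading from its first outcome to its second and leaving other registers unchanged. A reset assigns $(x_0,y_0)$, and a copy duplicates a pair. An increment replaces $(x,y)$ by $(x',y')$ with $U(x,x')$ and $D(y,y')$. Equality of $(x,y)$ and $(x',y')$ is tested by $K(x,y')\wedge K(x',y)$. On halting, all registers are reset and a final control state is entered. Let \code{s} be the initial outcome, with all registers reset, and \code{t} the final one.

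Along any path from \code{s}, a register with intended value $n$ holds the ends of two chains of length $n$. By (R1), a test succeeds only on equal values. By (R2), every run can be simulated. So \code{dom(s,t)} holds iff the machine has a halting run.

For consistency, add a feature that each of these clauses strictly increases, and set it to $0$ in \code{s}. Add one clause leading from every outcome in the final control state to \code{s}. Every cycle must use this clause, so there is a cycle iff the machine has a halting run. \qed
\end{proof}

We build rulers near tight points. Let $\bar p$ be rational, and call $p_i$ the \emph{base} of $x_i$. The inequality $\sum b_i(x_i-p_i)\ge0$ is \emph{realized} if some definable relation implies it and contains all tuples near enough to $\bar p$ that satisfy it strictly. For positive $\lambda,\alpha,\beta$ we name three kinds of realized inequality:
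\[
\begin{array}{ll}
y-q\le\lambda(x-p) & \text{a \emph{link} from $p$ to $q$ of \emph{slope} $\lambda$,}\\
\alpha(x-p)+\beta(y-q)\ge0\qquad & \text{a \emph{positive bond} between $p$ and $q$, with weights $\alpha,\beta$,}\\
\alpha(x-p)+\beta(y-q)\le0 & \text{a \emph{negative bond} between $p$ and $q$, with weights $\alpha,\beta$.}
\end{array}
\]
A link is \emph{upward} if $q>p$, \emph{downward} if $q<p$, and a \emph{loop} if $q=p$. Three operations produce realized inequalities.

\emph{Sections.} Rational points are dense among the tight points of a constraint. Fixing some arguments at a rational tight point $\bar p$ realizes $\sum a_i(x_i-p_i)\ge0$, summed over the remaining arguments. Thus ${-}{+}$ gives a downward link and ${+}{-}$ an upward link. In both cases the slope is the positive coefficient divided by the absolute value of the negative one. The pairs ${+}{+}$ and ${-}{-}$ give positive and negative bonds.

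\emph{Elimination.} Let two realized inequalities agree on the bases of shared variables, and let $y$ occur in them with opposite signs. Then the positive combination that cancels $y$ is realized, by conjoining the two relations and quantifying $y$. Indeed, where the combination holds strictly near the base, the lower and upper bounds on $y$ are strictly ordered and near its base, and their midpoint is a witness. Hence links compose, and their slopes multiply. Also, a positive bond between $p,q$ with weights $\alpha,\beta$ and a negative bond between $q,r$ with weights $\gamma,\delta$ give a link from $p$ to $r$ of slope $\alpha\gamma/(\beta\delta)$.

\emph{Translation.} For trade-off constraints, all bases may be shifted by the same rational, by shifting the constants in the definition.

\begin{lemma}\label{le:loop}
Suppose there are loops at $p$ and at $q$ of the same slope $\lambda$. If $\lambda<1$ and there is a positive bond between $p$ and $q$, or $\lambda>1$ and there is a negative one, then $\Gamma$ has a ruler.
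\end{lemma}
\begin{proof}
Mirroring inverts slopes and exchanges the two kinds of bond, so it suffices to treat $\lambda<1$. Let $U,D$ realize the loops at $p,q$, and let $K$ realize the bond. Use the coordinates $u=\alpha(x-p)$ and $v=\beta(y-q)$. Choose a rational $\theta$ with $\lambda<\theta<1$ and a small rational $\epsilon>0$, and start at $u_0=\epsilon$, $v_0=-\theta\epsilon$.

All chains satisfy $u_n\le\epsilon\lambda^n$ and $v_m\le-\theta\epsilon\lambda^m$. So $u_n+v_m\ge0$ implies $\lambda^{n-m}\ge\theta>\lambda$, and hence $n\le m$. This is (R1).

For (R2), take $u_n=\epsilon\lambda^ns_n$ and $v_n=-\epsilon\lambda^nt_n$, where $s_n$ decreases strictly from $1$, $t_n$ increases strictly from $\theta$, and $s_n>t_n$. All required inequalities hold strictly, within $O(\epsilon)$ of their bases. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:main}]
The first half follows from Theorem~\ref{th:dec}. For the second, by Lemma~\ref{le:ruler} it suffices to find a ruler when $\Gamma$ is not oriented.

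\smallskip\noindent\emph{Case 1: both ${+}{+}$ and ${-}{-}$ occur.}
Take a constraint with two positive coefficients $a_i,a_j$. It also has a negative coefficient $a_l$. At a tight point we can vary $p_j$ slightly and compensate with $p_l$. By translation, there are thus positive bonds with weights $a_i,a_j$ between $p$ and $p+e$, for all rational $p$ and all rational $e$ in some open interval $H$. There are also a rational $g$ and negative bonds with fixed weights $\gamma,\delta$ between $p$ and $p+g$, for all rational $p$.

Together these give links with displacement $e+g$ and slope $a_i\gamma/(a_j\delta)$. Reading both bonds backwards gives links with displacement $-e'-g$, for rational $e'\in H$, and the reciprocal slope. Their composites have slope $1$ and displacement $e-e'$. Composing again gives links of slope $1$ between any two rationals.

The section on $i,l$ is a link of slope $a_i/|a_l|$. Now take the section on $i,j,l$, and eliminate $x_i$ and $x_j$ against links of slope $1$ from a common variable. This gives a link of slope $(a_i+a_j)/|a_l|$. One of these two slopes differs from $1$. Composing with links of slope $1$ gives loops of that slope at every rational. Both kinds of bond are available, so Lemma~\ref{le:loop} applies.

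\smallskip
In the remaining cases both ${-}{+}$ and ${+}{-}$ occur. Mirroring preserves these pairs and exchanges ${+}{+}$ with ${-}{-}$, so we may assume that ${-}{-}$ does not occur. Every constraint then has exactly one negative coefficient, whose absolute value is the sum of the others. Each link given by a section therefore has slope at most $1$, and there are such links in both directions.

\smallskip\noindent\emph{Case 2: some constraint has at least three arguments.}
It gives a positive bond, and a link with slope less than $1$ and nonzero rational displacement. Compose translates of this link with translates of a section link in the opposite direction, so that the displacements cancel. This yields loops of a common slope $\lambda<1$ at every rational, and Lemma~\ref{le:loop} applies.

\smallskip\noindent\emph{Case 3: all constraints are binary.}
For $x<y$, one constraint bounds $y-x$ from below by a positive rational, and another bounds it from above. Let $e$ be a common positive integer multiple of the two bounds. Iterating the constraints defines $U$ and $D$ with
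\[
x'>x+e\Rightarrow U(x,x')\Rightarrow x'\ge x+e,\qquad
y<y'<y+e\Rightarrow D(y,y')\Rightarrow y'\le y+e .
\]
Let $x_0=0$, $y_0=e/2$, and let $K$ be $<$. Then $K(x_n,y_m)$ implies $ne<me+e/2$, which gives (R1). The chains $x_n=e(n+\frac14-2^{-n-2})$ and $y_n=e(n+\frac14+2^{-n-2})$ give (R2). \qed
\end{proof}

The same tools show that the four classes cannot be enlarged, even by constraints that are not trade-offs.

\begin{theorem}[Maximality]\label{th:max}
Let $\Gamma$ be $\mathcal A$, $\mathcal B$ or one of their mirrors, and let $R\notin\Gamma$ be any linear constraint. Dominance and consistency are undecidable for flat LCP$(\Gamma\cup\{R\})$ theories.
\end{theorem}
\begin{proof}
Between any two distinct rationals, $\mathcal A$ provides negative bonds and downward links of every positive rational slope. A constraint outside $\mathcal A$ contains ${+}{-}$ or ${+}{+}$. The first gives an upward link. The second gives a positive bond, and hence an upward link when combined with a negative bond to a high enough point. Compose this upward link, in both orders, with a downward link of suitable slope between the same endpoints. We obtain loops of slope $2$ at both endpoints, and Lemmas~\ref{le:loop} and~\ref{le:ruler} apply.

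Similarly, $\mathcal B$ provides all positive bonds and upward links. A constraint outside $\mathcal B$ gives a downward link, either directly or by combining its negative bond with a positive bond from a high enough point. We obtain loops of slope $1/2$ at both endpoints. The mirrors follow by symmetry. \qed
\end{proof}

\subsection{Recursive theories and Peano arithmetic}

The general algorithm of Theorem~\ref{th:dec} came with no time bound. We now show that the problem itself is responsible for this, already for the language $\Gamma_\sim$ of Example~\ref{ex:inc}.

\begin{theorem}\label{th:hard}
Let $p$ be a polynomial. Every problem decidable in time $\Fe(p(|w|))$ on input $w$ reduces in polynomial time to dominance, and to consistency, for recursive LCP$(\Gamma_\sim)$ theories with constants in the input. Consequently, Peano arithmetic does not prove the termination on all inputs of any algorithm that decides either problem.
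\end{theorem}

Fix an integer $n\ge1$, let $J$ be the integer part of $\log_2(1/M(n))$, and put
\[
v_j=n+1-2^{-j},\qquad I_j=[v_j,v_{j+1}).
\]
We will write a small theory that defines a chain through $I_0,\ldots,I_J$. Lower bounds on its points are easy to impose, since $v_{j+1}=n\sim v_j$. Upper bounds need fusible numbers just above $n$. The idea is that the first $j$ points of the chain provide enough computation time to find the number needed for the next one.

A \emph{circuit} is an acyclic network of gates. Each gate is the constant $0$, the constant $n$, the input, or $\sim$ applied to two earlier gates. A circuit is \emph{valid} on an input if the value of each $\sim$ gate exceeds the values of both its arguments. In that case the values satisfy $\Fuse$ at every such gate. Note that $x+1=(x\sim x)\sim(x\sim x)$ is computed validly.

\begin{lemma}\label{le:offset}
There is an algorithm that, given $n,j\ge1$, runs in time $(j+2)^{O(n)}$ and either fails or outputs a valid circuit without input whose value is $n+\delta$, where $0<\delta\le2^{-j}$. It does not fail if $j\le J$.
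\end{lemma}
\begin{proof}
Run the recursion for $M(n)$. A call $M(x)$ with $x\ge0$ makes a \emph{first} call, which returns $\mu=M(x-1)$, and then a \emph{second} call $M(x-\mu)$. By induction, all arguments are at least $-1$ and all results lie in $(0,1]$.

The \emph{rank} $r$ of a call is the number of second calls on the stack leading to it, including itself. Its \emph{score} is $2^{-r}M(x)$. Stop at the first return whose score $\delta$ is at most $2^{-j}$, and fail if there is none. The root has score $M(n)$, so by (M1) there is no failure when $j\le J$.

A second call of rank $r+1$ starts only after a first call of rank $r$ has returned with score above $2^{-j}$. This forces $r<j$. So the stack holds at most $j$ second calls. It holds at most $n+1$ first calls, since each lowers the argument by $1$. Calls are determined by their stacks, so there are at most $(j+2)^{n+2}$ of them. All numbers are dyadic, and each call raises the largest denominator by at most a factor of $2$. This gives the time bound.

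Whenever a call $M(x)$ returns, build a valid gate of value $x+M(x)$. For $x<0$ this is the constant $0$. Otherwise the two subcalls have supplied gates of values $a=x-1+\mu$ and $b=x-\mu+2M(x)$, and $a\sim b=x+M(x)$. This exceeds $a$ because $\mu\le1$. It exceeds $b$ by $\mu-M(x)$, which is nonnegative by (M2). If the difference is zero, reuse the gate for $b$. Otherwise add a $\sim$ gate.

After stopping, go back along the stack. For each call $M(x)$ on it, of rank $r$, we build a valid gate of value $x+2^r\delta$. The call at which we stopped already has one. If the child of $M(x)$ on the stack is a first call, add $1$ to the child's gate. If it is a second call, its gate has value $b=x-\mu+2^{r+1}\delta$. The completed first call has a gate of value $a=x-1+\mu$, and $a\sim b=x+2^r\delta$. This exceeds $a$ as before. It exceeds $b$ by $\mu-2^r\delta$, which is positive because the first call returned with score $2^{-r}\mu>2^{-j}\ge\delta$. At the root we obtain $n+\delta$. \qed
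\end{proof}

\begin{lemma}\label{le:test}
Whenever the algorithm of Lemma~\ref{le:offset} succeeds, one can compute in time $(j+2)^{O(n)}$ a circuit $A_j$ without input and a circuit $B_j$ with input $v$ such that:
\begin{enumerate}
\item if $A_j\le v$ and $B_j(v)\le n+1$, then $v\in I_j$;
\item for $v=v_j$ both inequalities hold and both circuits are valid.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $A_j$ start from $n$ and apply $y\mapsto n\sim y$ exactly $j$ times. It is valid and has value $v_j$. Choose $i\ge0$ with $2^{-j-1}<2^i\delta\le2^{-j}$; then $i$ is at most the bit length of $\delta$. Let $B_j$ apply $y\mapsto n\sim y$ to $v$ exactly $i$ times, and combine the result with $n+\delta$ by one more $\sim$ gate. Then
\[
B_j(v)=n+1+\tfrac12\bigl(\delta-2^{-i}(n+1-v)\bigr).
\]
So $B_j(v)\le n+1$ iff $v\le n+1-2^i\delta$, and this bound lies in $I_j$. On input $v_j$ the $i$ steps are valid. The last gate is valid because both its arguments lie in $(n,n+1)$. \qed
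\end{proof}

\begin{lemma}\label{le:chain}
In time polynomial in $n$ one can write clauses over $\Gamma_\sim$ for a predicate \code{nx} such that:
\begin{enumerate}
\item if $\code{nx}(x,y)$ is derivable, then $x\in I_j$ and $y\in I_{j+1}$ for some $j$;
\item $\code{nx}(v_j,v_{j+1})$ is derivable for every $j<J$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $j\ge1$, the circuits $A_{j+1}$ and $B_{j+1}$ are computed in time $(j+1)^{O(n)}$. By Proposition~\ref{pr:sim}, a Datalog program $Q$ of size polynomial in $n$ describes them on $S_j$. It numbers the gates by tuples, and defines predicates \code{zero}, \code{base}, \code{input} and \code{gate} for the four kinds of gate, and \code{outA}, \code{outB} for the two outputs. These predicates are empty if the algorithm fails. As usual, every variable in a clause of $Q$ occurs in its body.

\emph{Relativize} $Q$ to a new variable \code{V} as follows. Give each derived predicate the extra argument \code{V}, and add \code{nx(\_,V)} to each body. Replace \code{first(X)} by \code{X=n} and \code{last(X)} by \code{X=V}. Replace \code{next(X,Y)} by \code{nx(X,Y), Y=<V}. Then add the clauses below. Here \code{G}, \code{G1} and \code{G2} are tuples of variables, \code{n}, \code{n+1/2} and \code{n+1} are constants, and \code{fuse} is the constraint $\Fuse$.
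{\footnotesize
\begin{verbatim}
  nx(n,n+1/2).
  val(V,W,G,0) :- zero(V,G).
  val(V,W,G,n) :- base(V,G).
  val(V,W,G,W) :- input(V,G).
  val(V,W,G,Z) :- gate(V,G,G1,G2), val(V,W,G1,X),
                  val(V,W,G2,Y), fuse(X,Y,Z).
  nx(V,W) :- outA(V,G1), val(V,W,G1,X), X =< W,
             outB(V,G2), val(V,W,G2,Y), Y =< n+1.
\end{verbatim}}

We prove the first claim by induction on derivations. It holds for the initial fact. Consider any other derivation of $\code{nx}(v,w)$, and assume the claim for the \code{nx} facts used in it. Write $\iota(x)=i$ for $x\in I_i$. The guard \code{nx(\_,V)} ensures that $j=\iota(v)$ is defined and at least $1$.

The map $\iota$ is nondecreasing. It therefore sends the relativized \code{first}, \code{next} and \code{last} facts used with parameter $v$ to true facts of $S_j$. Datalog derivations are preserved by homomorphisms. So under $\iota$, the facts obtained from $Q$ with parameter $v$ correctly describe $A_{j+1}$ and $B_{j+1}$. Since $\sim$ is increasing, each fact $\code{val}(v,w,\bar g,z)$ used in the derivation has $z$ at least the value of gate $\iota(\bar g)$ on input $w$. The last clause then gives $A_{j+1}\le w$ and $B_{j+1}(w)\le n+1$. Hence $w\in I_{j+1}$ by Lemma~\ref{le:test}.

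The second claim is the initial fact for $j=0$. For $1\le j<J$, the points $v_0,\ldots,v_j$ carry a copy of $S_j$ by induction. So $Q$ with parameter $v_j$ describes both circuits in full. They are valid on $v_{j+1}$, so \code{val} derives their exact values. The last clause gives $\code{nx}(v_j,v_{j+1})$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:hard}]
Let $T$ be a deterministic machine that runs in time $\Fe(p(|w|))$. We have $\Fe(m+1)\ge2^{\Fe(m)}$ for large $m$. By (M3), we can therefore choose $n=p(|w|)+O(1)$ so that $J\ge\Fe(p(|w|))$.

Proposition~\ref{pr:sim} gives a program of polynomial size that derives \code{accept} on $S_j$ iff $T$ accepts $w$ within $j$ steps. Relativize it as above, and add it to the clauses of Lemma~\ref{le:chain}. If some $\code{accept}(v)$ is derivable, applying $\iota$ shows that $T$ accepts $w$. Conversely, if $T$ accepts $w$, then $\code{accept}(v_J)$ is derivable.

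Now add \code{d(o(0),o(n)) :- accept(V)}. Then \code{dom(o(0),o(n))} holds iff $T$ accepts $w$. With the head \code{d(o(0),o(0))} instead, the theory is inconsistent iff $T$ accepts $w$. Applying this to the machine with the opposite answers gives the reduction to consistency.

If Peano arithmetic proves that an algorithm always terminates, its running time is eventually bounded by $F_\alpha$ for some $\alpha<\varepsilon_0$ \cite{BW87}. By the reductions, such an algorithm for either problem would solve every problem of time complexity $\Fe$ within time $F_\beta$, for one fixed $\beta<\varepsilon_0$. This contradicts the time hierarchy theorem. \qed
\end{proof}

\section{Conclusion and future work}\label{sec:end}

For linear trade-offs over real features, the decidability of dominance and consistency in LCP theories can be read off from the signs of the coefficients. Every decidable language reduces to comparisons with finitely many landmarks. For fixed constraints and constants this preserves the finite-domain complexity bounds of \cite{CLS15}. For recursive theories with constants in the input, one inequality already takes the problems beyond the algorithms that Peano arithmetic proves total.

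Several questions remain. We have no upper bound matching Theorem~\ref{th:hard}. Its proof uses nested recursion, and we do not know the complexity of flat oriented theories with constants in the input. For linear constraints that are not trade-offs, we have shown that the four classes are maximal, but not that they are the only maximal ones. Nonlinear constraints and integer-valued features are not covered.

\end{document}
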